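# A Square-Root Law for Adaptive PI Passivity-Based Control of Power Converters with Unknown Monotone Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averaged power converters whose sources, loads and losses have unknown monotone characteristics, such as the polarization curve of a fuel cell. We make the saturated PI passivity-based controller adaptive without a parametric model or an excitation condition. Its reference is recomputed, by a finite-dimensional and generally nonconvex program, when the data refute it.

For time-invariant characteristics and a known positive definite lower bound on the damping, the scheme stops in finite time exactly when the specification is infeasible. Otherwise, for all positive gains and all initial states, the state converges to the cheapest admissible equilibrium, provided that it is unique.

If the unknown elements are measured one-ports with known envelopes and the specification is feasible, the damping-weighted integral square error up to a sampling time $T$ is at most $4E+4\sqrt{EST}+2hS$. Here $E$ bounds the incremental stored energy, $S$ is the total current–voltage area between the envelopes, and $h$ is the sampling period of the supervisor. The bound extends to drift and hysteresis of known size. Over converters of all sizes, and for $ST\ge E$, no deterministic controller improves the worst-case order $\sqrt{EST}$. With coupled monotone sources, every deterministic controller can instead need a time exponential in the number of converters.

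## I. Introduction

A fuel cell (FC) supplies its load through a switching converter, and the operating point of the pair depends on the polarization curve of the cell. This curve is poorly known, moves with temperature and humidity, and shows hysteresis. Its dependable feature is that the current falls as the voltage rises. Photovoltaic arrays, resistive loads and conduction losses are monotone in the same sense.

The PI passivity-based controller (PI-PBC) [2], which rests on the incremental energy of [3], stabilizes a large class of converters for all positive gains. It needs the equilibrium, and small errors in it can cause large steady-state deviations [4]. Beltrán *et al.* [1] showed that a monotone polarization curve preserves the stability of the PI-PBC for an FC with a boost converter. To locate the equilibrium, they fit a power law to the curve online, using a regression from [5].

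Their adaptive result requires a regressor that is not square integrable. That regressor is the high-pass filtered logarithm of the cell current, so it is square integrable whenever the current settles exponentially at a positive value. Their paper ends by proposing a general class of converters with a nonlinear term $d(x)$. It asks for the relaxation of two conditions: C1, that $d$ be monotone componentwise, and C2, that $d$ be orthogonal to the input vector fields in the energy metric.

Methods that avoid a model have other restrictions. The integral controller of [6] needs a small gain and an increasing steady-state map, whereas that map folds at the maximum power point of a boost converter. The feedback optimization of [7] uses random probing and reaches approximately stationary points. Time-scale separation is removed in [8] for order-preserving plants, which is a different notion of monotonicity. The global extremum seeking of [9] needs a Lipschitz constant and a waiting time. The nonasymptotic bounds of [10] depend on the size of a compact parameter set, and those of [11] have exponents that worsen with the dimension.

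In this work we determine what monotonicity alone allows for the class proposed in [1], and at what price.

- **R1.** For time-invariant monotone characteristics and a known positive definite damping bound, an adaptive PI-PBC either certifies infeasibility or converges globally to the cheapest admissible equilibrium, assumed unique. It measures only the state and needs neither C1, C2 nor excitation (Proposition 1).
- **R2.** For measured one-ports with known envelopes and a feasible specification, the error obeys a square-root law. The circuit enters it only through an energy and through areas in the current–voltage planes (Proposition 2). At a nondegenerate optimum of a damped time-invariant system the total error is finite (Proposition 3).
- **R3.** Over converters of all sizes, this law is optimal among deterministic controllers up to absolute constants (Proposition 4). For coupled sources it fails for an exponentially long time (Proposition 5).

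Several ingredients are known. Discarding hypotheses refuted by data goes back to [12]. Lyapunov-based switching and triggering appear in [13], [14], and the preference for the cheapest hypothesis in [15]. We use the compactness argument of [16], the staircase enclosure of a monotone function as in [17], and the resisting-oracle method of [18]. The new step links these enclosures to passivity. The power by which a wrong reference violates the passivity inequality is at most the area that one measurement removes from the enclosures. Area thus takes the place of the squared parameter error of classical adaptive control.

Section II gives the model and the controller. Section III makes the controller adaptive and proves R1 and R2. Section IV proves R3, and Section V concludes.

**Notation.** For $R\succeq0$ we write $|x|_R^2:=x^\top Rx$, and $\mathrm{dist}_R$ is the associated distance. The identity matrix is $\mathbb I$, and $\Pi_U$ is the Euclidean projection onto $U$. For sets, $|\cdot|$ is length or area. The letter $M$ denotes positive constants that may change from line to line.

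## II. System description and control

We write the class of [1, Sec. V] as

$$Q\dot x=(J_0-R)x+g(x)u+A\phi,\qquad s:=A^\top x. \tag{1}$$

Here $x\in\mathbb R^n$, and $g(x)$ has the columns $J_ix+b_i$, $i=1,\dots,m$. The matrices $J_0,\dots,J_m$ are skew-symmetric, and $Q\succ0$ and $R\succeq0$ are symmetric. The duty cycles $u$ lie in a compact convex set $U$. Each pair $(s_\ell,\phi_\ell)$, $\ell=1,\dots,p$, consists of the voltage and the current, in either order, of an unknown port.

All the matrices are known. The matrix $R$ contains only the damping that is known to be present, and the remaining damping is part of $\phi$. We use one of two descriptions of the ports.

**Assumption 1 (Monotone multiport).** $A=\mathbb I$ and $\phi=d(x)$, where $d$ is continuous and $(x-x')^\top[d(x)-d(x')]\le0$ for all $x,x'$. Only $x$ is measured.

**Assumption 2 (Monotone one-ports).** $\phi_\ell(t)=f_\ell(t,s_\ell(t))+\eta_\ell(t)$, with $f_\ell$ and $\eta_\ell$ continuous. Both $x$ and $\phi$ are measured, and:

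- P1. $f_\ell(t,\cdot)$ is nonincreasing and lies between known continuous nonincreasing envelopes $f_\ell^-\le f_\ell^+$.
- P2. $|f_\ell(t,\sigma)-f_\ell(t',\sigma)|\le\nu_\ell|t-t'|$ and $|\eta_\ell|\le\delta_\ell$, with $\nu_\ell,\delta_\ell\ge0$ known.

Thus $\nu_\ell$ bounds the drift and $\delta_\ell$ the half-width of a hysteresis band. Under Assumption 1 we put $\nu=\delta=0$. The system is *stationary* when $\nu=\delta=0$, and we then write $F(x,u)$ for the right-hand side of (1).

The FC system of [1], with nonlinear losses $r$ and load $G$ allowed, is

$$C_{fc}\dot x_1=I_{fc}(x_1)-x_2,\qquad L\dot x_2=x_1-r(x_2)-ux_3,\qquad C\dot x_3=ux_2-G(x_3), \tag{2}$$

with $u\in[0,1]$. Suppose that $-I_{fc}$, $r$ and $G$ are continuous, with difference quotients at least $\alpha_1,\alpha_2,\alpha_3\ge0$, respectively. Then (2) satisfies Assumption 1 with $R=\mathrm{diag}(\alpha_1,\alpha_2,\alpha_3)$.

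### A. Assignable equilibrium points

The specification is a compact set $X\subset\mathbb R^n$, which encodes setpoints and steady-state limits, together with a continuous cost $c:X\to\mathbb R$. Neither needs to be convex.

A *hypothesis* is a triple $z=(\bar x,\bar u,\bar\phi)\in X\times U\times\mathbb R^p$ such that

$$(J_0-R)\bar x+g(\bar x)\bar u+A\bar\phi=0. \tag{3}$$

We put $\bar s:=A^\top\bar x$. Under Assumption 2 we also require $f_\ell^-(\bar s_\ell)\le\bar\phi_\ell\le f_\ell^+(\bar s_\ell)$. In both cases the hypotheses form a known compact set $\mathcal Z$.

A hypothesis is *true* at time $t$ if $\bar\phi=d(\bar x)$ under Assumption 1, or if $\bar\phi_\ell=f_\ell(t,\bar s_\ell)$ for all $\ell$ under Assumption 2. The states $\bar x$ of the true hypotheses form the compact set $\mathcal E(t)$ of admissible assignable equilibria. The specification is *feasible* at $t$ if $\mathcal E(t)\neq\emptyset$. For stationary systems we omit $t$.

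### B. The PI-PBC with a hypothetical equilibrium

Given a hypothesis, let $\tilde x:=x-\bar x$ and $y:=g(\bar x)^\top\tilde x$. For $K_P,K_I>0$ we use

$$u=\Pi_U(\xi-K_Py),\qquad \dot\xi=\frac{K_I}{K_P}(u-\xi), \tag{4}$$

with $\xi$ initialized in $U$. Outside saturation $\dot\xi=-K_Iy$, so (4) is the PI-PBC of [1] with standard back-calculation anti-windup. Define

$$D_z:=\sum_\ell\delta_\ell|s_\ell-\bar s_\ell|,\qquad P_z:=(s-\bar s)^\top(\phi-\bar\phi)-D_z .$$

If $z$ is true, monotonicity gives $P_z\le0$. A positive value means that the unknown elements appear to generate incremental power.

**Lemma 1.** For every hypothesis and every input,

$$\tfrac{d}{dt}\tfrac12|\tilde x|_Q^2=-|\tilde x|_R^2+y^\top(u-\bar u)+P_z+D_z. \tag{5}$$

Under (4), solutions exist and are unique for all $t\ge0$, $\xi$ stays in $U$, and $V:=\frac12|\tilde x|_Q^2+\frac1{2K_I}|\xi-\bar u|^2$ satisfies

$$\dot V\le-|\tilde x|_R^2+P_z+D_z. \tag{6}$$

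If $R\succ0$, then $x$ and $\dot x$ are bounded, uniformly over all inputs with values in $U$.

*Proof.* Subtracting (3) from (1) gives

$$Q\dot x=\Big(J_0+\sum_iu_iJ_i-R\Big)\tilde x+g(\bar x)(u-\bar u)+A(\phi-\bar\phi).$$

Multiplication by $\tilde x^\top$ yields (5).

Since $\bar u\in U$, the projection satisfies $(\xi-K_Py-u)^\top(\bar u-u)\le0$. Therefore

$$K_P\,y^\top(u-\bar u)+(\xi-\bar u)^\top(u-\xi)\le-|u-\xi|^2,$$

and (6) follows. The vector $\xi(t)$ is a weighted average of its initial value and of past inputs, so it lies in $U$.

The closed-loop vector field is the sum of a locally Lipschitz term and a continuous term that is dissipative in the $Q$-metric. This gives local existence and forward uniqueness. Monotonicity, applied to $x$ and $0$, gives $s^\top\phi\le M|x|$. Hence $\frac d{dt}\frac12|x|_Q^2\le-|x|_R^2+M|x|$ for every input in $U$, which proves the remaining claims. ∎

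## III. Main result

### A. Estimation of the equilibrium

Fix $h>0$ and call each interval $[jh,(j+1)h]$ a *window*. Time is divided into *episodes* $[t_k,t_{k+1}]$, each a union of windows, with $t_0=0$. During episode $k$ one hypothesis $z_k=(\bar x_k,\bar u_k,\bar\phi_k)$ is in use. It is chosen among those that pass, at time $t_k$, all the stored tests.

If episode $k$ ends, we denote its length by $T_k$ and its last window by $W_k$, and we put $\mu_k:=\max_{[t_k,t_{k+1}]}P_{z_k}$. One test is then stored, as follows.

**E1.** *(Under Assumption 1.)* A hypothesis $z$ passes if $\int_{W_k}P_z\,dt\le0$. By (5), this integral is a polynomial in $(\bar x,\bar u)$ whose coefficients are computed from $x$ and $u$ without differentiation.

**E2.** *(Under Assumption 2.)* Store the sample $(s^k,\phi^k)$ taken at a time $t_k'$ at which $\mu_k$ is attained. A hypothesis passes at time $t\ge t_k'$ if, for every $\ell$,

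$$(s^k_\ell-\bar s_\ell)(\phi^k_\ell-\bar\phi_\ell)\le\big[\delta_\ell+\nu_\ell(t-t_k')\big]\,|s^k_\ell-\bar s_\ell|. \tag{7}$$

**Fact 1.** A hypothesis that is true at time $t$ passes all stored tests at time $t$.

*Proof.* For E1 this is the inequality $P_z\le0$. For E2, P2 shows that $\phi^k_\ell$ differs from $f_\ell(t,s^k_\ell)$ by at most the bracket in (7). The claim follows because $f_\ell(t,\cdot)$ is nonincreasing. ∎

Under Assumption 2, let $\Omega$ be a compact set containing $X$ and $x([0,T])$. Let $\mathcal I_\ell$ be the smallest interval containing the values of $s_\ell$ on $\Omega$. Define

$$
\begin{aligned}
E&:=\max_{x,x'\in\Omega}\tfrac12|x-x'|_Q^2, & S&:=\sum_\ell\int_{\mathcal I_\ell}(f_\ell^+-f_\ell^-)\,d\sigma,\\
\Gamma&:=2\sum_\ell\nu_\ell|\mathcal I_\ell|, & H&:=2\sum_\ell\delta_\ell|\mathcal I_\ell|.
\end{aligned} \tag{8}
$$

Here $E$ is an energy. The areas $S$ and $H$ of the uncertainty and hysteresis bands are powers, and $\Gamma$ is the rate at which drift can create new area. The controller does not use these four constants. If $R\succ0$, Lemma 1 allows $\Omega$ to be chosen independently of $T$ and of the gains.

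**Lemma 2 (Area inequality).** With E2,

$$\sum_{k:\ t_{k+1}\le T}\mu_k\le S+\Gamma T.$$

*Proof.* Fix a port and omit its index $\ell$. Let $\mathcal G_k(t)$ be the set of points $(\sigma,\varphi)$, $\sigma\in\mathcal I$, that lie between the envelopes and satisfy (7) at time $t$ for the samples $j<k$. It is the region $l\le\varphi\le\upsilon$, where

$$
\begin{aligned}
l(t,\sigma)&=\max\Big\{f^-(\sigma),\ \max_{j<k:\ s^j>\sigma}\big[\phi^j-\delta-\nu(t-t_j')\big]\Big\},\\
\upsilon(t,\sigma)&=\min\Big\{f^+(\sigma),\ \min_{j<k:\ s^j<\sigma}\big[\phi^j+\delta+\nu(t-t_j')\big]\Big\}.
\end{aligned}
$$

By the proof of Fact 1, this region contains the graph of $f(t,\cdot)$ over $\mathcal I$. For fixed $k$ it expands with $t$, and its area grows at a rate of at most $2\nu|\mathcal I|$.

Both $l$ and $\upsilon$ are nonincreasing in $\sigma$. Consequently, if the region contains the lower left and upper right corners of a rectangle, it contains the whole rectangle.

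The contribution of this port to $\mu_k$ is

$$q_k:=(s^k-\bar s)(\phi^k-\bar\phi)-\delta|s^k-\bar s|,$$

where $(\bar s,\bar\phi)$ belongs to $z_k$. Suppose that $q_k>0$ and $s^k>\bar s$. The case $s^k<\bar s$ is symmetric. Then

$$\bar\phi<\phi^k-\delta\le f(t_k',s^k).$$

The point $(\bar s,\bar\phi)$ lies in $\mathcal G_k(t_k)\subset\mathcal G_k(t_k')$, and $(s^k,f(t_k',s^k))$ also lies in $\mathcal G_k(t_k')$. Hence $\mathcal G_k(t_k')$ contains the open rectangle $(\bar s,s^k)\times(\bar\phi,\phi^k-\delta)$, whose area is $q_k$. Every point of this rectangle fails the new test at time $t_k'$. Therefore

$$|\mathcal G_{k+1}(t_k')|\le|\mathcal G_k(t_k')|-q_k,$$

and this also holds trivially if $q_k\le0$.

The area starts at $\int_{\mathcal I}(f^+-f^-)$, gains at most $2\nu|\mathcal I|T$ in total, and stays nonnegative. Summing over $k$ and over the ports proves the lemma. ∎

### B. The proposed adaptive PI-PBC

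The adaptive PI-PBC (API-PBC) repeats three steps.

**S1.** At $t_k$, choose a hypothesis $z_k$ of least cost $c(\bar x_k)$ among those that pass the stored tests. These form a compact set. If it is empty, *stop*, declare the specification infeasible, and apply any constant input. Otherwise set $\xi(t_k):=\bar u_k$ and $V_k:=\frac12|x(t_k)-\bar x_k|_Q^2$.

**S2.** Apply (4) with the reference $\bar x_k$ until the first time $t_{k+1}\in\{t_k+h,t_k+2h,\dots\}$ at which

$$\int_{t_k}^{t_{k+1}}\Big(P_{z_k}-\tfrac12|x-\bar x_k|_R^2\Big)dt>V_k. \tag{9}$$

If there is no such time, then $t_{k+1}=\infty$.

**S3.** Store the test E1 or E2 and return to S1.

A reference is thus kept until the evidence against it exceeds the incremental energy created by adopting it.

**Lemma 3.** For every multiple $t$ of $h$ in $[t_k,t_{k+1})$,

$$\int_{t_k}^{t}|x-\bar x_k|_R^2\le4V_k+2\int_{t_k}^tD_{z_k}. \tag{10}$$

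If episode $k$ ends, then

$$\int_{W_k}|x-\bar x_k|_R^2<2\int_{W_k}P_{z_k}\le2h\mu_k,\qquad V_k<\mu_kT_k. \tag{11}$$

*Proof.* Let $\psi$ be the integrand of (9). By (6), $\dot V\le-\frac12|x-\bar x_k|_R^2+\psi+D_{z_k}$. Since $V(t_k)=V_k$ and $\int_{t_k}^t\psi\le V_k$, integration gives (10).

The integral of $\psi$ is at most $V_k$ at the start of $W_k$ and exceeds $V_k$ at its end. Hence $\int_{W_k}\psi>0$, which gives the first part of (11). The second part follows from (9) and $\psi\le\mu_k$. ∎

**Proposition 1 (Global convergence).** Let the system be stationary with $R\succ0$. Use E1 under Assumption 1, or E2 under Assumption 2. For all $K_P,K_I,h>0$ and every $x(0)$, the signals $x,u,\xi$ are bounded, and:

1. The API-PBC stops in finite time if and only if $\mathcal E=\emptyset$.
2. If $\mathcal E\ne\emptyset$, every reference satisfies $c(\bar x_k)\le\min_{\mathcal E}c$.
3. If $c$ has a unique minimizer $x^\star$ on $\mathcal E$, then $x(t)\to x^\star$.

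*Proof.* Boundedness follows from Lemma 1. By Fact 1, if $\mathcal E\neq\emptyset$ the scheme never stops and claim 2 holds. Assume now that it never stops. We must show that $\mathcal E\ne\emptyset$ and prove claim 3.

*Step 1: small errors reveal equilibria.* Consider windows $W^j$, with active references $\bar x^j$, such that $\int_{W^j}|x-\bar x^j|_R^2\to0$. Since $\dot x$ is bounded and $R\succ0$, we have $\sup_{W^j}|x-\bar x^j|\to0$.

Integrate (1) over $W^j$. The map $F$ is continuous and affine in $u$, so $F(\bar x^j,\hat u^j)\to0$, where $\hat u^j\in U$ is the mean input on $W^j$. Every limit point of $\bar x^j$ therefore lies in $\mathcal E$, so $\mathcal E\neq\emptyset$. By claim 2, every such limit point minimizes $c$ on $\mathcal E$.

*Step 2: one episode lasts forever.* By (10), $x-\bar x_k$ is square integrable on $[t_k,\infty)$. Step 1, applied to the successive windows, shows that $\bar x_k$ minimizes $c$ on $\mathcal E$ and that $x(t)\to\bar x_k$.

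*Step 3: every episode ends.* Let $\gamma_k:=\int_{W_k}P_{z_k}$, which is positive by (11). We claim that $\gamma_k\to0$. With E2 this follows from $\gamma_k\le h\mu_k$ and Lemma 2.

With E1, the functions $z\mapsto\int_{W_k}P_z$ have a common Lipschitz constant $M$ on $\mathcal Z$, because $x$ and $d(x)$ are bounded. For $j>k$ the hypothesis $z_j$ passes test $k$, so $|z_j-z_k|\ge\gamma_k/M$. A compact set contains no infinite uniformly separated sequence. Hence $\gamma_k\to0$.

By (11), Step 1 applies to the windows $W_k$, so $\mathcal E\neq\emptyset$. If the minimizer is unique, Step 1 also gives $\bar x_k\to x^\star$ and $x(t_{k+1})-\bar x_k\to0$. Thus $V_k\to0$. By (10) and (11), the integral of $|x-\bar x_k|_R^2$ over the whole of episode $k$ tends to zero. Step 1, applied to all windows, gives $x(t)\to x^\star$. ∎

**Remark 1.** If $\mathcal E\neq\emptyset$, uniqueness holds for the cost $c(x)+\zeta^\top x$ for almost every $\zeta$. Indeed, $\zeta\mapsto\min_{\mathcal E}(c+\zeta^\top x)$ is concave, hence differentiable almost everywhere, and each minimizer is a supergradient. For pure regulation, almost any linear cost will do.

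The next proposition is the main quantitative result. It allows a singular $R$ and needs no bound on the slopes of the curves. We write $\bar x(t)$ for the active reference. It lies in $X$, so $\mathrm{dist}_R(x,X)\le|x-\bar x|_R$.

**Proposition 2 (Square-root law).** Let Assumption 2 hold and use E2. Let $T$ be a multiple of $h$, and suppose that the specification is feasible at every $t\in[0,T]$. Then, for all $K_P,K_I,h>0$ and every $x(0)$, the API-PBC does not stop on $[0,T]$. Its references there satisfy $c(\bar x_k)\le\min_{\mathcal E(t_k)}c$. Moreover, with $S_T:=S+\Gamma T$,

$$\int_0^T|x-\bar x|_R^2\,dt\ \le\ 4E+4\sqrt{E\,S_T\,T}+2hS_T+HT. \tag{12}$$

*Proof.* The first two claims follow from Fact 1. Let $t_N\le T<t_{N+1}$. Since $2D_{z_k}\le H$, Lemma 3 gives

$$\int_0^T|x-\bar x|_R^2\le4V_N+\sum_{k<N}(4V_k+2h\mu_k)+HT.$$

We have $V_k\le E$ for $k\le N$. For $k<N$ we also have $V_k<\mu_kT_k$, and therefore $V_k\le\sqrt{E\mu_kT_k}$. By the Cauchy–Schwarz inequality and Lemma 2,

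$$\sum_{k<N}V_k\le\Big(E\sum_{k<N}\mu_k\sum_{k<N}T_k\Big)^{1/2}\le\sqrt{E\,S_T\,T}.$$

Lemma 2 also bounds the remaining sum. ∎

If feasibility persists and the trajectory stays in $\Omega$, then (12) gives

$$\limsup_{T\to\infty}\frac1T\int_0^T|x-\bar x|_R^2\,dt\le4\sqrt{E\Gamma}+2h\Gamma+H. \tag{13}$$

For a fixed nondegenerate problem, the same controller has a finite total error.

**Proposition 3 (Finite total error).** In the setting of Proposition 1, use E2 and let the $f_\ell$ be locally Lipschitz. Suppose that $x^\star$ is the unique minimizer, that $F(x^\star,u^\star)=0$ with $u^\star\in U$, and that $X\subset\{x:C_yx=y^\star\}$. Suppose also that $F$ is differentiable at $(x^\star,u^\star)$ and that

$$\begin{bmatrix}\partial_xF(x^\star,u^\star)&g(x^\star)\\ C_y&0\end{bmatrix}\quad\text{has full column rank.} \tag{14}$$

Then $\int_0^\infty|x-x^\star|^2dt<\infty$.

*Proof.* By (14), $g(x^\star)$ is injective. Hence $(x^\star,u^\star)$ is the only zero of $F$ on the compact set $\{(\bar x,v)\in X\times U:c(\bar x)\le c(x^\star)\}$. On this set

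$$|\bar x-x^\star|\le M|F(\bar x,v)|. \tag{15}$$

Near the zero this follows from (14), and away from it from compactness.

Take a window $W=[t,t+h]$ with reference $\bar x$, and let $\varepsilon^2:=\int_W|x-\bar x|^2$. Since $\xi\in U$, (4) gives $|u-\xi|\le K_P|y|$ and $|\dot\xi|\le K_I|y|$. Thus $\int_W|u-\xi(t)|\le M\varepsilon$, and so

$$\int_W|F(x,u)-F(\bar x,\xi(t))|\le M\varepsilon.$$

It follows that, on $W$, the function $x-\bar x$ is uniformly within $M\varepsilon$ of the affine function

$$t'\mapsto x(t)-\bar x+(t'-t)Q^{-1}F(\bar x,\xi(t)).$$

This affine function has $\mathcal L_2(W)$ norm at most $M\varepsilon$, so both its coefficients are at most $M\varepsilon$. Together with (15), this gives

$$\sup_W|x-\bar x|^2+|\bar x-x^\star|^2\le M\int_W|x-\bar x|^2, \tag{16}$$

with $M$ independent of the window.

If every episode ends, apply (16) and (11) on $W_k$ and $W_{k+1}$. This gives $V_{k+1}\le M(\mu_k+\mu_{k+1})$, so $\sum_k(V_k+\mu_k)<\infty$ by Lemma 2. Lemma 3 then yields $x-\bar x\in\mathcal L_2$. If one episode lasts forever, (10) gives the same conclusion. Summing (16) over all windows completes the proof. ∎

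**Corollary 1 (FC system).** Consider (2) with known $\alpha_1,\alpha_2,\alpha_3>0$. Let $X$ be the intersection of a compact box with $\{x_3=x_3^\star\}$, and let $c(x)=x_2$. With E1, for all positive gains and all initial states, the API-PBC converges to the least-current equilibrium in $X$ if $\mathcal E\neq\emptyset$. Otherwise it reports infeasibility in finite time. The cell current is not measured.

*Proof.* Since $I_{fc}$ is injective, a point of $\mathcal E$ is determined by $x_2$. The minimizer is therefore unique, and Proposition 1 applies. ∎

**Remark 2.** The power law of [1] has zero incremental conductance at open circuit when its exponent $\theta_{s2}$ is below one. In that case $\alpha_1>0$ requires, for example, a leakage conductance across $C_{fc}$. Proposition 2 needs no such term. It applies with $R=\mathrm{diag}(0,0,\alpha_3)$, and the left side of (12) is then $\alpha_3\int_0^T(x_3-x_3^\star)^2dt$.

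## IV. Limits of performance

In this section a *controller* is any deterministic causal rule that knows all the data except the characteristics. It may observe $x$ and $\phi$ continuously and exactly. For every admissible characteristic, feasible or not, it must produce a unique closed-loop solution with a measurable input in $U$.

Both proofs use the same observation. If a characteristic is changed only at times and places that the trajectory does not visit, the trajectory does not change.

### A. The square-root law is sharp

**Proposition 4.** Let $E,S>0$. In each case below there is a converter satisfying Assumption 2 with $R\succ0$ and $\delta=0$, together with an initial state, a set $X$ and an invariant set $\Omega$. Its energy and area in (8) are at most $E$ and $S$, and $X$ is obtained from $\Omega$ by fixing one state variable.

1. If $ST\ge E$, the converter can be chosen stationary and such that every controller has, for some feasible characteristics,
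$$\int_0^T\mathrm{dist}_R(x,X)^2dt\ge\frac{\sqrt{EST}}{256}.$$
2. If $0<E\Gamma\le S^2$, it can be chosen with drift constant $\Gamma$ and such that every controller has, for some characteristics feasible at all times,
$$\mathrm{dist}_R(x(t),X)^2\ge\frac{\sqrt{E\Gamma}}{640}\qquad\text{for all }t\ge0.$$

*Proof.* Put $\Delta:=T$ in case 1 and $\Delta:=6S/\Gamma$ in case 2. In both cases $S\Delta\ge E$. Let

$$p:=\big\lfloor16\sqrt{S\Delta/E}\big\rfloor\ge16,\qquad\lambda:=S/p,\qquad\tau:=16\Delta/p.$$

Consider $p$ inductive branches that a selector switch connects between a supply and an output capacitor:

$$\tau\dot x_0=-x_0+\sum_{\ell=1}^pu_\ell x_\ell,\qquad\tau\dot x_\ell=-x_\ell+u_\ell(1-x_0)-\beta_\ell(t)\varrho(x_\ell).$$

Here $x(0)=0$, $U=\{u\ge0:\sum_\ell u_\ell\le1\}$ and $\varrho(\sigma)=\min\{1,\max\{0,8\sigma-1\}\}$. The functions $\beta_\ell(t)\in[0,1]$ are unknown.

After multiplication by $\lambda$, this is (1) with $Q=\lambda\tau\mathbb I$, $R=\lambda\mathbb I$, $s_\ell=x_\ell$ and $f_\ell=-\lambda\beta_\ell\varrho$. We take the constant envelopes $-\lambda$ and $0$.

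The vector field does not point outward on any face of

$$\Omega:=\Big\{x\ge0:\ x_0\le1,\ \sum_{\ell\ge1}x_\ell\le1\Big\},$$

so $\Omega$ is invariant. The area in (8) is $p\lambda=S$. The energy is $\frac32\lambda\tau=24S\Delta/p^2\le E$, since $p\ge15\sqrt{S\Delta/E}$.

Let $X:=\Omega\cap\{x_0=\frac12\}$. Whenever some $\beta_\ell(t)=0$, the specification is feasible at $t$. Indeed, take $u_\ell=1$ and $x_0=x_\ell=\frac12$, with all other variables zero.

Run the controller with all $\beta_\ell\equiv1$. At $x_\ell=\frac14$ we have $\dot x_\ell<0$, so $x_\ell\le\frac14$ for all $\ell\ge1$, and hence $x_0\le\frac14$. Along this trajectory, at all times,

$$\mathrm{dist}_R(x,X)^2\ge\frac\lambda{16}\ge\frac1{256}\sqrt{ES/\Delta}. \tag{17}$$

Also $\tau\dot x_\ell\le u_\ell$. Therefore, on every interval $K$ of length at most $\Delta$,

$$\sum_{\ell\ge1}\max_Kx_\ell\le1+\Delta/\tau=1+p/16\le p/8.$$

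Some branch thus satisfies $x_\ell\le\frac18$ throughout $K$. Call it *quiet* on $K$. Since $\varrho(x_\ell)=0$ there, the value of $\beta_\ell$ on $K$ has no effect on the trajectory.

In case 1, set $\beta_\ell\equiv0$ for one branch that is quiet on $[0,T]$. The specification becomes feasible and the trajectory on $[0,T]$ is unchanged. Integrating (17) proves the claim.

In case 2, let $K_j:=[j\Delta/3,(j+1)\Delta/3]$ for $j\ge0$. Choose a branch $\ell_j$ that is quiet on the $\Delta/3$-neighborhood of $K_j$ in $[0,\infty)$, and put

$$\beta_\ell(t):=\min\Big\{1,\ \frac3\Delta\,\mathrm{dist}\Big(t,\bigcup_{j:\ \ell_j=\ell}K_j\Big)\Big\},$$

with $\beta_\ell\equiv1$ if the union is empty. Then P2 holds with $\nu_\ell=3\lambda/\Delta$, which gives the drift constant $6S/\Delta=\Gamma$. At every time some $\beta_\ell$ vanishes, and $\beta_\ell<1$ only while branch $\ell$ is quiet. The trajectory is again unchanged, and (17) proves the claim because $256\sqrt6<640$. ∎

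Choose $h\le E/S$, with $T$ a multiple of $h$. Then (12) and Proposition 4 place the minimax integral square error of stationary problems between $\sqrt{EST}/256$ and $10\sqrt{EST}$ whenever $ST\ge E$. Likewise, for $H=0$ and $0<E\Gamma\le S^2$, the minimax long-run mean square error lies between $\sqrt{E\Gamma}/640$ and $6\sqrt{E\Gamma}$. These statements concern converters of all sizes: the number of branches above grows with $T$ and with $1/\Gamma$.

### B. The price of dropping C1

Assumption 2 already relaxes C1, because $A$ is arbitrary. We now show that general coupling has an exponential cost, even for the topology of [1]. Consider $m$ normalized FC/boost units, started at the origin:

$$\dot v=I(v)-i,\qquad \frac{di_k}{dt}=v_k-i_k-u_kw_k,\qquad\dot w_k=u_ki_k-\frac{w_k}{25}, \tag{18}$$

with $u\in[0,1]^m$. Let $\mathcal M$ be the class of $C^1$ maps $I:\mathbb R^m\to\mathbb R^m$ such that $I_k(0)=\frac43$ for all $k$, and whose Jacobian is symmetric with spectrum in $[-\frac12,-\frac1{30}]$. These sources are reciprocal and strongly monotone, so Proposition 1 applies to them.

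**Proposition 5.** There is an absolute constant $\kappa>0$ with the following property. Let $m\ge2$, $0<\varepsilon\le\kappa$ and

$$\frac1{\kappa\varepsilon}\le T\le\Big(\frac\kappa\varepsilon\Big)^{m-1}.$$

For every controller there is an $I\in\mathcal M$ for which the common output voltage $w^\star:=5(1+\varepsilon)$ is assignable, and yet

$$\frac1{mT}\int_0^T\sum_{k=1}^m(w_k-w^\star)^2dt\ge\varepsilon^2. \tag{19}$$

*Proof.* In this proof the constants $M$ are absolute, and $\kappa\le0.1$.

*Step 1: a slightly too weak source.* Take the curve $v=i+1/i$ on $\frac14\le i\le\frac12$ and extend it to $\mathbb R$ by its end tangents. Let $I^0$ be its inverse. Then $I^0$ is $C^1$, its slope lies in $[-\frac13,-\frac1{15}]$, and $I^0(0)=\frac43$. Moreover,

$$vI^0(v)-I^0(v)^2\le1\qquad\text{for all }v,$$

with equality on $[3,4]$. For positive currents this follows from the convexity of $i+1/i$. For the other currents the voltage is positive, so the left side is nonpositive.

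Run the controller with $I_k(v)=I^0(v_k)$. By Lemma 1, the state of each unit and its derivative are bounded by $M$. Omitting the index $k$, we have

$$\frac d{dt}\Big[\frac{v^2+i^2+w^2}2-2\int_0^vI^0\Big]=vI^0-(I^0)^2-(I^0-i)^2-\frac{w^2}{25}\le1-\frac{w^2}{25}.$$

The root mean square of $w_k$ on $[0,T]$ is therefore at most $5\sqrt{1+M/T}$. For small $\kappa$ this is at most $5(1+\varepsilon/2)$. By the triangle inequality, this trajectory satisfies (19).

*Step 2: an unvisited ball.* Let $\rho:=1260\,\varepsilon\sqrt m$. The path $v([0,T])$ has length at most $MT\sqrt m$, so its closed $\rho$-neighborhood is covered by at most $MT/\varepsilon$ balls of radius $2\rho$. Each ball has volume at most $(2\rho\sqrt{2\pi e/m})^m\le(M\varepsilon)^m$. The total volume is at most

$$M^2T(M\varepsilon)^{m-1}\le M^2(M\kappa)^{m-1}<1$$

for small $\kappa$. Hence some $a\in[3,4]^m$ is at distance greater than $\rho$ from the path.

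*Step 3: a hidden equilibrium.* Let

$$i_k^\star:=\tfrac12\Big(a_k-\sqrt{a_k^2-4(1+\varepsilon)^2}\Big),\qquad b_k:=i_k^\star-I^0(a_k).$$

Since $I^0(a_k)=\frac12(a_k-\sqrt{a_k^2-4})$ and $\varepsilon\le0.1$, we have $0\le b_k\le\varepsilon$. Define

$$\Theta(v):=b^\top(v-a)\,\chi\big(|v-a|^2/\rho^2\big),\qquad\chi(r):=\max\{0,1-r\}^3.$$

This function is $C^2$, vanishes for $|v-a|\ge\rho$, and satisfies $\nabla\Theta(a)=b$. Its Hessian obeys

$$\|\nabla^2\Theta\|\le\big(6\max_{[0,1]}|\chi'|+4\max_{[0,1]}|\chi''|\big)\frac{|b|}\rho=\frac{42|b|}\rho\le\frac1{30}.$$

Therefore $I_k(v):=I^0(v_k)+\partial_k\Theta(v)$ defines a member of $\mathcal M$. It produces the same trajectory on $[0,T]$, so (19) still holds.

Finally, $I(a)=i^\star$ and $i_k^\star(a_k-i_k^\star)=(1+\varepsilon)^2$. Hence $v=a$, $i=i^\star$, $w_k=w^\star$ is an equilibrium of (18), with the inputs $u_k=(a_k-i_k^\star)/w^\star\in(0,1)$. ∎

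For comparison, consider the members of $\mathcal M$ that satisfy C1. Take $R=\mathrm{diag}(\frac1{30},1,\frac1{25})$ for each unit. The slope bounds supply fixed envelopes, and $E,S\le Mm$ with $M$ absolute. If the setpoint is assignable and $h\le1\le T$, Proposition 2 bounds the left side of (19) by $M/\sqrt T$.

Thus, under C1, accuracy $\varepsilon$ is reached in time $M\varepsilon^{-4}$, whatever the number of converters. Without C1, and for fixed small $\varepsilon$, the worst-case time is exponential in that number.

## V. Conclusions

For the converter class of [1], with a known positive definite damping bound, monotonicity can replace both the parametric model and the excitation condition. Neither C1 nor C2 is needed for global convergence to a unique optimal equilibrium. The structure behind C1 instead determines the cost of adaptation. For measured one-ports with known envelopes, the minimax error over converters of all sizes has order $\sqrt{EST}$, and the long-run mean error under drift has order $\sqrt{E\Gamma}$, in the ranges of Proposition 4. For coupled multiports, adaptation can take exponentially long.

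These results concern averaged models with exact state measurements, and they have not been tested experimentally. We prove convergence and integral bounds, and do not claim Lyapunov or exponential stability. The scheme may leave an admissible equilibrium to test a cheaper one, and the limits in $X$ constrain the references but not the transients. Step S1 is generally a nonconvex program, with one more test after each episode. Efficient implementations for particular topologies, and unknown elements with internal dynamics, remain to be studied.
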